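\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\XX}{\mathbb X}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\sigma_{\rm d}}

\begin{document}

\title[A short proof of the subspace turnpike theorem]{A short proof of the subspace turnpike theorem for infinite-dimensional linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

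\begin{abstract}
Philipp, Schaller, Faulwasser, Maschke and Worthmann showed that state transitions of a linear port-Hamiltonian system with bounded controls and minimal energy supply have an integral turnpike towards the kernel of the dissipation operator, provided that this operator has a spectral gap at zero and the transition can be made through the origin. We give a short proof of their theorem which needs neither the energy balance for mild solutions nor the regularity result behind it.
\end{abstract}

\maketitle

\section{Introduction}
Dissipativity in the sense of Willems \cite{Willems} bounds the supply to a system from below. In an optimal control problem (OCP) whose cost is this supply, each admissible control bounds the optimal supply from above. If the dissipativity is strict and the upper bound does not grow with the horizon, optimal trajectories can spend only a bounded time away from the states at which nothing is dissipated. This is a well-established route to turnpike properties, see \cite{FKJB} and, for infinite-dimensional systems, \cite{TZ}.

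For port-Hamiltonian (pH) systems the natural supply is energy. Schaller et al.\ \cite{SPFWM} found that, in finite dimensions, minimizing it produces a turnpike towards a subspace determined by the dissipation matrix; descriptor systems are treated in \cite{FMPSW}. Philipp et al.\ \cite{PSFMW} carried the result over to a Hilbert space $\calH$, where the OCP is
\begin{subequations}\label{e:ocp}
\begin{align}
\min_{u\in\calU_T}\ \calE(u)&:=\int_0^T\Re\langle u(t),y(t)\rangle\,dt\\
\dot x(t)&=(J-R)x(t)+Bu(t)\label{e:dyn}\\
y(t)&=B^*x(t)\\
x(0)&=x_0,\quad x(T)=x_T.
\end{align}
\end{subequations}
The operators $J=-J^*$ and $R=R^*\ge0$ may be unbounded, $J-R$ generates a contraction semigroup, $B$ is bounded, and the controls take values in a compact set. The main result \cite[Thm.~6]{PSFMW} assumes that $R$ has a spectral gap at zero, that $x_0$ can be steered to the origin in a given time, and that $x_T$ is reachable from the origin. It states that $\int_0^T\dist^2(x^\star(t),\ker R)\,dt$ then stays bounded along optimal trajectories $x^\star$ as $T\to\infty$.

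The proof in \cite{PSFMW}, which is the simplest earlier one known to us, rests on an energy balance containing the term $\int_0^T\|R^{1/2}x\|^2\,dt$. Its main work is to show that this term makes sense for mild solutions \cite[Prop.~2]{PSFMW}. For this, initial state and control are approximated by regular data, the existence theorem for classical solutions is invoked, and the balance is applied to differences of such solutions to obtain a Cauchy sequence in $L^2$. Its limit is identified by means of an almost everywhere convergent subsequence and the closedness of $R^{1/2}$. The balance is then used to rewrite the cost, and again to estimate the rewritten cost of a comparison control. The spectral gap enters last. Later work \cite{Philipp,Reis} represents the dissipated energy exactly for more general systems.

In this note we show that the dissipated energy need not be identified at all. We use the spectral gap \emph{first}, as an inequality on the domain of $J-R$. From then on $R$ is replaced by $\dist^2(\cdot,\ker R)$, which is continuous on all of $\calH$, so no question of regularity arises and a single time average suffices to treat mild solutions. The result is only an inequality. This is enough if the cost is left in its original form, because no energy is supplied while the control is switched off.

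The ingredients are known, and the contribution is the shorter path through them. The gap inequality and the comparison control are those of \cite{SPFWM,PSFMW}. The averages are Steklov's, a classical tool for parabolic equations \cite{LSU}, and Reis \cite{Reis} uses smoothing in time to prove dissipation inequalities for system nodes. Without its distance term, Proposition~\ref{p:diss} below is the standard energy estimate for mild solutions, see, e.g., \cite[Lemma~2.1]{Marinelli}. None of these results is assumed here: we use only the spectral theorem, elementary properties of semigroup generators, and basic integration theory.

Section~\ref{s:ocp} fixes the setting and proves the dissipation inequality. Section~\ref{s:tp} illustrates the gap condition and proves the turnpike theorem, and Section~\ref{s:con} concludes.

\section{The Optimal Control Problem}\label{s:ocp}
Let $J$ be skew-adjoint and $R\ge0$ self-adjoint in the Hilbert space $\calH$, and let $B:\C^m\to\calH$ be linear. Throughout, we assume that
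$$
A:=J-R,\qquad \dom A:=\dom J\cap\dom R,
$$
generates a $C_0$-semigroup $(\calT(t))_{t\ge0}$ of contractions. This covers the setting of \cite{PSFMW}, where one of $J$ and $R$ is relatively bounded with respect to the other with bound less than one, see \cite[Thm.~III.2.7]{EN}.

Fix a compact convex neighborhood $\UU$ of $0$ in $\C^m$, and put
$$
\calU_T:=\{u\in L^2(0,T;\C^m):u(t)\in\UU\text{ a.e.}\},\qquad
\beta:=\max_{v\in\UU}\|Bv\|.
$$
Controls are extended by zero for $t>T$. Solutions of \eqref{e:dyn} are understood in the mild sense, that is, they are the continuous functions
\begin{equation}\label{e:mild}
x(t)=x(t;x_0,u):=\calT(t)x_0+\int_0^t\calT(t-s)Bu(s)\,ds,\qquad t\ge0.
\end{equation}
Since the semigroup is contractive,
\begin{equation}\label{e:growth}
\|x(t;x_0,u)\|\le\|x_0\|+\beta t.
\end{equation}
The reachable sets are $\calR_T(x_0):=\{x(T;x_0,u):u\in\calU_T\}$, with $\calR_0(x_0):=\{x_0\}$, and $\calR(x_0):=\bigcup_{T\ge0}\calR_T(x_0)$.

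\subsection{Mild solutions in integrated form}
A mild solution satisfies the differential equation after one integration: for $0\le a\le b$ we have $\int_a^bx(s)\,ds\in\dom A$ and
\begin{equation}\label{e:int}
x(b)-x(a)=A\int_a^bx(s)\,ds+B\int_a^bu(s)\,ds.
\end{equation}
This is often taken as the definition, cf.\ \cite[Sec.~3.1]{ABHN}. For completeness, we recall how it follows from \eqref{e:mild}. The operators $S(t)z:=\int_0^t\calT(r)z\,dr$ map $\calH$ into $\dom A$, and $AS(t)=\calT(t)-I$ \cite[Lemma~II.1.3]{EN}. By Fubini's theorem,
$$
\int_0^bx(s)\,ds=S(b)x_0+\int_0^bS(b-s)Bu(s)\,ds.
$$
Applying the closed operator $A$ under the last integral gives \eqref{e:int} for $a=0$, and the general case follows by subtraction.

\subsection{Spectral gap and dissipativity}
Let $\sigma(R)$, $\rho(R)$ and $\sd(R)$ denote the spectrum of $R$, its resolvent set, and the set of its isolated eigenvalues (of any multiplicity). If $0\in\sd(R)\cup\rho(R)$, as assumed in \cite{PSFMW}, there is $\gamma>0$ with
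\begin{equation}\label{e:gap}
\sigma(R)\subset\{0\}\cup[\gamma,\infty).
\end{equation}
By the spectral theorem, \eqref{e:gap} gives $R\ge\gamma P$, where $P$ is the orthogonal projection onto $(\ker R)^\perp$. As $\|Pz\|=\dist(z,\ker R)$ and $\Re\langle Jz,z\rangle=0$, we obtain
\begin{equation}\label{e:A}
\Re\langle Az,z\rangle\le-\gamma\dist^2(z,\ker R),\qquad z\in\dom A.
\end{equation}
This is all we shall use of the splitting $A=J-R$. Let $H(z):=\frac12\|z\|^2$.

\begin{prop}\label{p:diss}
Assume \eqref{e:gap}. For all $T>0$, $x_0\in\calH$ and $u\in\calU_T$, the mild solution $x=x(\,\cdot\,;x_0,u)$ satisfies
\begin{equation}\label{e:diss}
H(x(T))+\gamma\int_0^T\dist^2(x(t),\ker R)\,dt\le H(x_0)+\calE(u).
\end{equation}
\end{prop}

\begin{proof}
For $0<h\le1$ put $x_h(t):=\frac1h\int_t^{t+h}x(s)\,ds$, and define $u_h$ likewise. Then $x_h$ is continuously differentiable. By \eqref{e:int}, it takes values in $\dom A$ and
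$$
\dot x_h(t)=\frac{x(t+h)-x(t)}h=Ax_h(t)+Bu_h(t).
$$
Hence \eqref{e:A} yields
$$
\tfrac d{dt}H(x_h)+\gamma\dist^2(x_h,\ker R)\le\Re\langle u_h,B^*x_h\rangle.
$$
Integrate over $[0,T]$ and let $h\to0$. On this interval $x_h$ and $u_h$ are bounded uniformly in $h$. Moreover, $x_h\to x$ everywhere by continuity, and $u_h\to u$ almost everywhere by Lebesgue's differentiation theorem. Dominated convergence gives \eqref{e:diss}.
\end{proof}

\section{Turnpike analysis of optimal trajectories}\label{s:tp}
Before turning to the theorem, we record what \eqref{e:A} means for the two models simulated in \cite{PSFMW}.

\subsection{Examples}
Only the gap condition is checked here. Reachability is a separate hypothesis.

{\bf Diffusion equation}. Let $\calH=L^2(0,1)$, $J=0$, and $Rz=-dz''$ with $d>0$ and Neumann boundary conditions. Then $\ker R$ is the space of constants, and \eqref{e:A} is the Poincar\'e--Wirtinger inequality, with $\gamma=d\pi^2$.

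{\bf Timoshenko beam}. Here $\calH=L^2(0,1;\C^4)$ and $R=\operatorname{diag}(0,R_1,0,R_2)$ with constants $R_1,R_2>0$. Thus $\dist^2(z,\ker R)=\|z_2\|^2+\|z_4\|^2$ measures the two momenta, and \eqref{e:A} holds with $\gamma=\min\{R_1,R_2\}$.

\subsection{A short proof of the subspace turnpike property}
We use the turnpike notion of \cite[Def.~5]{PSFMW}. The target $x_T$ is kept fixed as the horizon varies.

\begin{defn}[State integral turnpike property]
Let $\XX\subset\calH$ be a set and $\calV\subset\calH$ a subspace. The OCP \eqref{e:ocp} has the \emph{state integral turnpike property} on $\XX$ with respect to $\calV$ if, for some continuous functions $F,\tau:\XX\to[0,\infty)$, the bound
\begin{equation}\label{e:tp}
\int_0^T\dist^2(x^\star(t),\calV)\,dt\le F(x_0)
\end{equation}
holds whenever $x_0\in\XX$, $T>\tau(x_0)$, and $(x^\star,u^\star)$ is an optimal pair.
\end{defn}

The following is \cite[Thm.~6]{PSFMW}, with the functions $F$ and $\tau$ written out.

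\begin{thm}\label{t:tp}
Let $0\in\sd(R)\cup\rho(R)$, $T_0>0$ and $x_T\in\calR(0)$. Then \eqref{e:ocp} has the state integral turnpike property on
$$
\XX:=\{x_0\in\calH:0\in\calR_{T_0}(x_0)\}
$$
with respect to $\ker R$. More precisely, if $\gamma>0$ satisfies \eqref{e:gap} and $x_T\in\calR_{T_1}(0)$, one can take
$$
\tau(x_0)=T_0+T_1,\qquad
F(x_0)=\frac{(\|x_0\|+\beta T_0)^2+(\beta T_1)^2}{2\gamma}.
$$
\end{thm}

\begin{proof}
Let $x_0\in\XX$ and $T>T_0+T_1$. Choose $u\in\calU_T$ which steers $x_0$ to $0$ on $[0,T_0]$, vanishes on $(T_0,T-T_1)$, and steers $0$ to $x_T$ on $[T-T_1,T]$. The state rests at $0$ on the middle interval, so $u$ is admissible and this interval costs nothing. On the other two we use $\Re\langle u,y\rangle=\Re\langle Bu,x\rangle\le\beta\|x\|$ and \eqref{e:growth}, with initial states $x_0$ and $0$, respectively:
$$
\calE(u)\le\int_0^{T_0}\beta(\|x_0\|+\beta t)\,dt+\int_0^{T_1}\beta^2t\,dt=\gamma F(x_0)-H(x_0).
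$$
If $(x^\star,u^\star)$ is optimal, Proposition~\ref{p:diss} and $H\ge0$ now give
\[
\gamma\int_0^T\dist^2(x^\star(t),\ker R)\,dt\le H(x_0)+\calE(u^\star)\le H(x_0)+\calE(u)\le\gamma F(x_0).
\]
As $F$ and $\tau$ are continuous and non-negative, the theorem follows.
\end{proof}

\begin{rem}
We close with three comments on the relation to \cite{PSFMW}.

(a) Nothing is lost in the constant. With $b:=\|B\|\max_{v\in\UU}\|v\|\ge\beta$ and $\gamma$ the least positive point of $\sigma(R)$, the estimates in \cite{PSFMW} add up to the bound
$$
\gamma^{-1}\big(H(x_0)+bT_0\|x_0\|+b^2T_0^2+b^2T_1^2\big),
$$
which is at least $F(x_0)$.

(b) The proofs above apply word for word to any generator $A$ of a contraction semigroup and any subspace $\calV$ for which \eqref{e:A} holds with $\calV$ in place of $\ker R$. In particular, they work where the omitted regularity step has no counterpart. To see this, add damping to \cite[Example~4(a)]{Philipp}: let $Az=z'-\chi_{(1/2,1)}z$ in $L^2(0,1)$, with $\dom A=\{z\in H^1(0,1):z(1)=0\}$. Then
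$$
-\Re\langle Az,z\rangle=\tfrac12|z(0)|^2+\int_{1/2}^1|z(\omega)|^2\,d\omega,
$$
so we may take $\gamma=1$ and for $\calV$ the functions vanishing on $(1/2,1)$. The sequence $z_n(\omega)=(1-\omega)^n$ shows that this form is not closable. Hence it cannot be written as $\|R^{1/2}z\|^2$ with any self-adjoint $R\ge0$.

(c) The exact energy balance \cite[Prop.~2]{PSFMW} and the existence of optimal controls \cite[Thm.~4]{PSFMW} are separate results of that paper. They are not part of the turnpike theorem, and we have neither used nor reproved them.
\end{rem}

\section{Conclusions}\label{s:con}
We have proved the subspace turnpike theorem of \cite{PSFMW} under its original spectral and reachability assumptions, with a bound that is no larger. Once the spectral gap is applied to the generator instead of the trajectory, the proof consists of one differential inequality for time averages and a direct estimate of the energy supplied by one comparison control.

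\end{document}
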